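# The Price of Aligned Incentives for Drifting Gaussian Skills

Claude

*Autonomous unpublished manuscript*

## Abstract

A rating system *aligns incentives* if no player can raise their rating by performing worse. Ebtekar and Liu proved this for Elo-MMR, under the proviso that the opponents' past ratings are held fixed. We determine what it costs any rating system to drop the proviso. Consider the Gaussian model in which $N$ skills drift at a common known rate and rounds reveal score margins. On worst-case schedules, the best aligned system exceeds the Bayes mean squared error by a factor of $\Theta(\sqrt N)$ for one player, $\Theta(N)$ for the skill gap of a given pair, and $\Theta(\log N)$ for the total over all players. The three lower bounds also hold when only rankings are observed. The first holds even if every round has at least $\lfloor\sqrt N\rfloor$ participants.

## 1 Introduction

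Ratings serve two audiences. Organizers read them as estimates of skill, to seed tournaments and arrange fair matches. Players treat them as prizes. The two uses are compatible only if pursuing the prize means playing one's best.

Bayesian systems such as Glicko [2] and TrueSkill [3] address the first use, by modeling skill as a Gaussian random walk. The second needs separate attention: Forišek [4] showed that TopCoder's ratings can reward deliberate losses. Ebtekar and Liu [1] designed Elo-MMR with both in mind. They derive it as an approximation to Bayesian inference, and prove that a player's rating is monotonic in each of their past results.

That theorem [1, Theorem 5.5] holds the historical ratings of all other players fixed. However, a player who throws a round also changes the ratings of opponents whom they may meet again. One would like a system that stays aligned when everything is allowed to respond, and is still about as accurate as exact inference. We show that no such system exists.

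The closest earlier results concern particular estimators. For static skills, Fageot et al. [5] prove that generalized Bradley–Terry estimates are monotonic. Later work [6] extends this to certain correlated priors, including diffusion priors, and shows that it fails for others. If each player on each date is treated as a separate item, such a theorem says that a better result raises the estimate of the player's skill *on that date*. It says nothing about their later ratings. Zanetti [7] studies how well Elo tracks evolving skills. Impossibility theorems are known for other axioms, such as indifference to the choice of opponent [8] and independence of irrelevant matches [9]. We know of no earlier bound on the accuracy that every monotonic system must give up when skills drift.

**Our contributions.** We work in the Gaussian model of [1], with all players drifting at the same rate, as in Glicko. The schedule is fixed in advance, and rounds may be simultaneous. We compare the least mean squared error of an aligned system with that of an unrestricted one. When score margins are observed, the worst-case ratios are as follows.

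| Quantity estimated | Ratio | Theorems |
|---|---|---|
| One player's skill | $\Theta(\sqrt N)$ | 4.1, 5.1 |
| The skill gap of a given pair | $\Theta(N)$ | 4.2, 5.1 |
| All skills, by total error | $\Theta(\log N)$ | 4.3, 5.4 |

The lower bounds place no limit on computation or memory. They hold even if the aligned system sees margins while its competitor sees only rankings. The first uses only large rounds; the other two include two-player rounds. The upper bounds require margins.

Our main tool identifies the best aligned error with an effective resistance in a network containing diodes. The link between relative measurements and resistance is classical [10], and resistor–diode networks have their own literature [11]. The hardest step is the logarithmic upper bound, which must control $N$ different diode networks at once.

**Organization.** Section 2 sets up the model, and Section 3 derives the optimal aligned rating. Section 4 constructs the schedules for the lower bounds. Section 5 proves the matching upper bounds. Two proofs are deferred to the appendix.

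## 2 A Bayesian Model with Aligned Ratings

The **skills** $S_1(t),\dots,S_N(t)$ are independent standard Brownian motions on $[0,1]$, started at zero. Time thus measures accumulated variance. An initial Gaussian prior corresponds to an initial period without rounds, and the endpoint $1$ is a choice of units.

A **schedule** is a fixed finite list of **rounds**. Round $a$ has a time $t_a\in(0,1]$ and at least two participants. Times need not be distinct. Participant $j$ has **performance**
$$P_{j,a}=S_j(t_a)+\beta Z_{j,a},$$
where $\beta>0$ is known, and the $Z_{j,a}$ are standard Gaussians independent of each other and of the skills.

The **margins** are the differences $P_{j,a}-P_{l,a}$ within each round, and the **rankings** are their signs. A **rating system** assigns each player $i$ a square-integrable function $\mu_i$ of the margins. It may depend on the schedule and on $\beta$. Its goal is to estimate the final skills $S=(S_j(1))_j$.

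**Definition 2.1.** A rating system is **aligned** if each $\mu_i$ is nondecreasing in each $P_{i,a}$ when all other performances are held fixed.

For a system that uses only rankings, this says that moving up in one round, with the order of the others unchanged, never lowers one's final rating.

Conditioning on everything except $Z_{i,a}$ shows that an aligned system satisfies
$$\mathbb E[\mu_iZ_{i,a}]\ge0. \tag{1}$$
The left side, divided by $\beta$, is the derivative of $\mathbb E\mu_i$ with respect to a constant added to $P_{i,a}$. Our lower bounds use only (1), so they also cover systems that discourage underperformance merely in expectation.

By **error** we always mean expected squared error. Let $A_i$ be the least error of $\mu_i$ as an estimate of $S_i(1)$, over aligned systems. Let $B_i$ be the least error over all systems, and $B_i^{\rm rk}\ge B_i$ the least over systems that use only rankings. Define $A_{ij}$, $B_{ij}$ and $B^{\rm rk}_{ij}$ likewise, for $\mu_i-\mu_j$ as an estimate of $S_i(1)-S_j(1)$.

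Let $\Sigma$ be the covariance of $S$ given the margins, so that $B_i=\Sigma_{ii}$. The average of all the skills is independent of the deviations from that average, and of the noise. Hence
$$1/N\le B_i\le A_i\le1. \tag{2}$$

## 3 The Optimal Aligned Rating

### 3.1 A network with diodes

The **network** of a schedule has a **worldline** $\{j\}\times[0,1]$ for each player and a **hub** for each round. A **spoke** $(j,a)$ joins hub $a$ to the point $(j,t_a)$, for each participant $j$.

A function $\phi$ on the network consists of hub values $\phi(a)$ and absolutely continuous functions $\phi_j(t)$ with square-integrable derivatives. It is **grounded** if $\phi_j(0)=0$ for all $j$. Write $\hat\phi=(\phi_j(1))_j$. The gradient $\nabla\phi$ has components $\phi_j'(t)$ on worldlines and
$$\nabla\phi(j,a)=\frac{\phi(a)-\phi_j(t_a)}{\beta}$$
on spokes. The **energy** is
$$\mathcal E(\phi)=\|\nabla\phi\|^2=\sum_j\int_0^1\phi_j'(t)^2\,dt+\sum_{j,a}\nabla\phi(j,a)^2 .$$

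Let $\nabla_i\phi$ be the gradient with its positive components on the spokes of player $i$ replaced by zero, and put $\mathcal E_i(\phi)=\|\nabla_i\phi\|^2$. Electrically, these spokes contain diodes: current can leave player $i$'s worldline through them, but cannot return.

For any $g$ with components indexed like a gradient, define the centered Gaussian variable
$$I(g)=\sum_j\int_0^1g_j\,dS_j+\sum_{j,a}g(j,a)Z_{j,a},$$
whose variance is $\|g\|^2$. The next lemma is a one-sided form of the van Trees argument [12].

**Lemma 3.1.** Let $c\in\mathbb R^N$, and let $\phi$ be grounded with $c\cdot\hat\phi=1$. Let $f$ be a square-integrable function of the margins, with $\mathbb E[fZ_{i,a}]\ge0$ whenever $\nabla\phi(i,a)>0$. Then $\mathbb E(c\cdot S-f)^2\ge1/\mathcal E_i(\phi)$.

*Proof.* The covariance of $I(\nabla\phi)$ with $P_{j,a}$ is $\phi_j(t_a)+\beta\nabla\phi(j,a)=\phi(a)$. This does not depend on $j$, so $I(\nabla\phi)$ is independent of the margins. Therefore
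$$\mathbb E\big[(c\cdot S-f)\,I(\nabla_i\phi)\big]=1+\sum_a\big(\nabla\phi(i,a)\big)_+\,\mathbb E[fZ_{i,a}]. \tag{3}$$
The right side is at least $1$. Apply Cauchy–Schwarz. ∎

This bound is attained, as we prove in the appendix.

**Theorem 3.2.** Let $c\ne0$. Among functions of the margins that are nondecreasing in player $i$'s performances, the least error in estimating $c\cdot S$ is
$$\max_{\phi\text{ grounded}}\ \big(2c\cdot\hat\phi-\mathcal E_i(\phi)\big).$$
A linear function attains it. At a maximizer $\phi$, the error equals $c\cdot\hat\phi=\mathcal E_i(\phi)>0$, and
$$\langle\nabla_i\phi,\nabla\psi\rangle=c\cdot\hat\psi\quad\text{for all grounded }\psi. \tag{4}$$
Without the monotonicity constraint, the same holds with $\nabla$ and $\mathcal E$ in place of $\nabla_i$ and $\mathcal E_i$.

Taking $c=e_i$ for each player in turn, we obtain a single aligned system that attains every $A_i$. The unconstrained case gives $c^\top\Sigma c=\max(2c\cdot\hat\phi-\mathcal E(\phi))$. By duality of quadratic forms,
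$$x^\top\Sigma^{-1}x=\min\{\mathcal E(\phi):\phi\text{ grounded},\ \hat\phi=x\}. \tag{5}$$

### 3.2 Recent history

For $0<\tau\le1$, the **window** $\tau$ is the part of the network with times in $[1-\tau,1]$. Let $\mathcal E^\tau$ denote energy within the window. Functions on a window need not vanish anywhere. Define the ramp $\chi(t)=(t-1+\tau)_+/\tau$.

**Lemma 3.3.** If $H$ is a function on the window $\tau$ and $x=\hat H$, then for every $c\neq0$,
$$\frac{(c\cdot x)^2}{c^\top\Sigma c}\le x^\top\Sigma^{-1}x\le4\left(\mathcal E^\tau(H)+\frac{\|x\|^2}{\tau}\right).$$

*Proof.* The first inequality is Cauchy–Schwarz. For the second, apply (5) to $\chi H$, extended by zero, where hub $a$ is multiplied by $\chi(t_a)$. No spoke gains energy. On worldlines we have $|H_j(t)-x_j|\le\sqrt{1-t}\,\|H_j'\|$, with $L^2$ norms taken over the window. Thus
$$\|(\chi H_j)'\|\le\|H_j'\|+\frac{\|H_j\|}{\tau}\le\left(1+\tfrac1{\sqrt2}\right)\|H_j'\|+\frac{|x_j|}{\sqrt\tau}.$$
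Square and sum over $j$, using $(1+1/\sqrt2)^2+1<4$. ∎

We will also use the following consequence of Cauchy–Schwarz on each worldline:
$$\|\hat\phi\|^2\le\mathcal E_i(\phi)\quad\text{for grounded }\phi. \tag{6}$$

## 4 Schedules on Which Alignment Is Costly

Suppose that one player is the only link between a club and the outside world. If the player does badly against the club, the rational inference is that the club is strong. Later, the player's own skill has drifted, while the club's average has barely moved. The club is now the best available yardstick, and the old defeat makes the player's new results look better. An aligned system has to forgo this inference.

**Batches.** To make margins visible through rankings, we use **batches**: $m$ copies of a round, all at the same time. Two participants with skill difference $d$ have a win frequency tending to $\Phi(d/(\sqrt2\beta))$, where $\Phi$ is the Gaussian cdf. By martingale convergence, as $m\to\infty$, the limiting rank-based Bayes error is at most that of any estimator which knows the skill differences within each batch. We always take $m$ finite but sufficiently large.

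Each construction has an integer parameter $q\ge2$. We set $\tau=1/q$, and hold **early** batches at time $1-\tau$ and **late** batches at time $1$. On worldlines we use the ramp $\chi$, of energy $q$, and
$$u(t)=\min\{1,\,t/(1-\tau)\},$$
of energy $q/(q-1)$. Throughout, $N\ge4$ and $\beta>0$ are arbitrary.

### 4.1 One player

**Theorem 4.1.** Let $q=\lfloor\sqrt N\rfloor$. There is a schedule, with at least $q$ participants in every round, such that
$$B_1^{\rm rk}\le\frac2{q^2}\qquad\text{and}\qquad A_1\ge\frac1{2q}.$$

*Proof.* Form a club of $q$ players, including player 1. The club holds an early batch and a late batch. Player 1 also plays an early batch with all the outsiders.

As $m\to\infty$, all early skill differences become known, as do the late differences within the club. These determine $S_1(1)$ up to the sum of two independent terms: the early average of all skills, and the subsequent change in the club's average. The sum has variance
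$$\frac{1-\tau}N+\frac\tau q<\frac2{q^2}. \tag{7}$$

For the second bound, let $\phi$ be $\chi$ on player 1, $u$ on the other club members, and $0$ on the outsiders. Give the club's hubs the value $1$ and the other hubs $0$. The only spokes with nonzero gradient are those of player 1 in the early club batch, where the gradient is positive. Hence
$$\mathcal E_1(\phi)=q+(q-1)\frac q{q-1}=2q.$$
Apply Lemma 3.1 with $c=e_1$ and $f=\mu_1$, using (1). ∎

The same proof shows that accurate systems are far from aligned. For an arbitrary system, let $\kappa$ be the initial rate at which $\mathbb E\mu_1$ rises when player 1 lowers all of their early club performances by a common amount. The right side of (3) is then $1-\kappa$, so
$$(1-\kappa)^2\le2q\,\mathbb E(S_1(1)-\mu_1)^2 .$$
On these schedules, error $o(N^{-1/2})$ forces $\kappa\to1$. At the margin, each point of underperformance earns a full point of rating.

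### 4.2 One pair

Predicting a match requires only the difference between two ratings. This gives the system extra freedom, since a common error cancels. Nevertheless, the worst-case cost is higher.

**Theorem 4.2.** Let $q=\lfloor N/2\rfloor$. There is a schedule such that
$$B_{12}^{\rm rk}\le\frac3{q^2}\qquad\text{and}\qquad A_{12}\ge\frac1{3q}.$$

*Proof.* Choose disjoint sets $C_1,C_2$ of $q-1$ players each, excluding players 1 and 2. The early batches are $\{1\}\cup C_1$, $\{2\}\cup C_2$ and the duel $\{1,2\}$. The two players then swap clubs: the late batches are $\{1\}\cup C_2$ and $\{2\}\cup C_1$.

In the limit, $S_1(1)-S_2(1)$ is known up to the changes in the averages of the two late groups. The limiting error is therefore at most $2\tau/q=2/q^2$.

In a duel $a$, the sum $Z_{1,a}+Z_{2,a}$ is independent of the margins. For an aligned system, (1) gives
$$\mathbb E[(\mu_1-\mu_2)Z_{1,a}]=\mathbb E[\mu_1Z_{1,a}]+\mathbb E[\mu_2Z_{2,a}]\ge0.$$

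Let $\phi$ be $-u/2$ on $C_1$, $u/2$ on $C_2$, and $0$ on any unused player. Put $\phi_1=\chi-u/2$ and $\phi_2=-\phi_1$. Give the duel hubs the value $1/2$. In every other round the participants share a value, which we give to the hub. Only player 1's duel spokes have nonzero gradient, and it is positive. Thus $\hat\phi_1-\hat\phi_2=1$ and
$$\mathcal E_1(\phi)=\frac{2q}{4}\cdot\frac q{q-1}+2q\le3q.$$
Apply Lemma 3.1 with $c=e_1-e_2$ and $f=\mu_1-\mu_2$. ∎

### 4.3 The whole population

To affect the total error, we arrange for many players to be links.

**Theorem 4.3.** There is a schedule such that
$$\sum_iB_i^{\rm rk}\le4\qquad\text{and}\qquad\sum_iA_i\ge\tfrac12\ln(N/4).$$

*Proof.* Let $q=\lfloor\sqrt N\rfloor$. Form $q$ clubs, each with members numbered $1,\dots,q$. At most $2q$ players are left over. Within each club, every pair of consecutive members plays an early batch of duels. One more early batch contains the first member of every club and all the leftover players. Finally, each club holds a late batch.

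All early skill differences become known in the limit. A club member's limiting error is at most the left side of (7), and a leftover player's is at most $(1-\tau)/N+\tau$. The total is at most $(1-\tau)+1+2<4$.

Now let $i$ be member $k$ of some club. Let $\phi$ be $\chi$ on members $1,\dots,k$ of that club, $u$ on its other members, and $0$ on everyone else. Give the value $1$ to the club's late hubs and to the hubs of its duels $\{l,l+1\}$ with $l\ge k$. Give all other hubs the value $0$.

The only spokes with nonzero gradient are those of $i$ in the duels $\{k,k+1\}$, where it is positive. So
$$\mathcal E_i(\phi)=kq+(q-k)\frac q{q-1}\le(k+1)q.$$
Applying Lemma 3.1 to every member of every club,
$$\sum_iA_i\ge\sum_{k=1}^q\frac1{k+1}\ge\ln\frac{q+2}2\ge\tfrac12\ln(N/4).\qquad∎$$

### 4.4 Drift on participation

The pseudocode in [1] uses another convention: skills have initial variance $\sigma_0^2$, and gain variance $\gamma^2$ only before rounds in which their owner plays. With margins observed, the ratio is then unbounded already for four players.

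Let players 2 and 3 duel $T$ times, after which 1 meets 2. Then let 1 and 4 duel $T$ times, after which 1 meets 2 again. The change in the margin between these two meetings estimates player 1's final skill with error $\sigma_0^2+2\gamma^2+4\beta^2$.

Lemma 3.1 holds unchanged when each worldline is measured by its own accumulated variance. Let $\phi$ rise linearly from $0$ to $1$ during each pair's $T$ duels, on both worldlines and their hubs, and be constant on the rest of each worldline. Give the hubs of the two meetings the value $1$. Then $\mathcal E_1(\phi)=4/(T\gamma^2)$, so every aligned rating of player 1 has error at least $T\gamma^2/4$.

## 5 Matching Upper Bounds

We return to the model of Section 2. Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$.

### 5.1 Players and pairs

A function of small energy changes little along a short stretch of worldline. Truncating it from above therefore makes the diodes irrelevant in a short window.

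**Theorem 5.1.** For every schedule, with margins observed, and all $i\ne j$,
$$A_i\le9\sqrt{B_i}\le9\sqrt N\,B_i\qquad\text{and}\qquad A_{ij}\le16N\,B_{ij}.$$
The system achieving the bound on $A_{ij}$ may depend on the pair.

*Proof.* Rescaling the maximizer in Theorem 3.2 gives a grounded $\phi$ with $\hat\phi_i=1$ and $\mathcal E_i(\phi)=1/A_i$. Put $\tau=A_i/4$ and $H=\min\{1,2\phi\}$.

Within the window, $\phi_i\ge1-\sqrt{\tau/A_i}=1/2$, so $H_i=1$. No spoke of $i$ in the window can then have positive gradient, and so $\mathcal E^\tau(H)\le4/A_i$. By (6), $\|\hat H\|^2\le4/A_i$. Lemma 3.3 gives
$$\frac1{B_i}\le\frac{16}{A_i}+\frac{64}{A_i^2}\le\frac{80}{A_i^2}.$$
Together with (2), this proves the first claim.

For the second, let $A\le2$ be the error in Theorem 3.2 for $c=e_i-e_j$. Taking $\mu_i$ to be the optimal estimator and all other ratings to be zero shows that $A_{ij}\le A$. Choose $\phi$ with $\hat\phi_i-\hat\phi_j=1$ and $\mathcal E_i(\phi)=1/A$. Put $\tau=A/4$ and $H=\operatorname{clip}(2(\phi-\hat\phi_j))$.

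As before, $H_i=1$ in the window and $\mathcal E^\tau(H)\le4/A$. Moreover, $\hat H_j=0$ and $\|\hat H\|^2\le N-1$. Lemma 3.3 gives $1/B_{ij}\le16N/A$. ∎

### 5.2 Repairing a band

For the total error, one truncation is not enough. We will cut each player's optimal function into horizontal bands, and remove the diodes from successive bands over longer and longer windows. Set $K=2^{12}$.

**Definition 5.1.** An **$(i,r)$-band** is a grounded function $\psi$ with values in $[0,1]$, such that $\hat\psi_i=1$ and $\mathcal E_i(\psi)\le1/r$.

A **$\tau$-repair** of this band is a function $H$ on the window $\tau$, with values in $[0,1]$, such that:

- $H=1$ on the worldline of $i$;
- $\mathcal E^\tau(H)\le K/r$;
- $\hat H_j\le2\hat\psi_j$ for all but at most $K\tau/r$ players $j$.

For a subspace $V\subseteq\mathbb R^N$, the band is **$(V,\tau)$-close** if some $v\in V$ satisfies $\|\hat\psi-v\|^2\le\tau/r$ and $v_i\ge15/16$.

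When $\tau\le r/4$, the truncation $\min\{1,2\psi\}$ is a repair, as in the preceding proof. For longer windows a repair may not exist. The key lemma, proved in the appendix, says that this is rare among bands close to a common subspace.

**Lemma 5.2.** Fix $V$, $\tau$ and $r$. At most $2^{22}(\dim V)\,\tau/r$ players $i$ have an $(i,r)$-band that is $(V,\tau)$-close and has no $\tau$-repair.

The subspaces come from the Bayes problem. Define a positive semidefinite matrix $\Lambda_\tau$ by
$$x^\top\Lambda_\tau x=\min\{\mathcal E^\tau(H):\hat H=x\}.$$
Let $V_\tau$ be the span of its eigenvectors with eigenvalue at most $1/\tau$. Lemma 3.3 says that $\Sigma^{-1}\preceq4(\Lambda_\tau+\tau^{-1}\mathrm{Id})$. By the min–max principle,
$$\dim V_\tau\le\#\{\text{eigenvalues of }\Sigma\text{ that are at least }\tau/8\}. \tag{8}$$

Repairing one band makes the next band close to $V_\tau$.

**Lemma 5.3.** Let $\psi$ be an $(i,r)$-band with a $\tau$-repair. Let $\psi^*$ be an $(i,r^*)$-band that equals $1$ wherever $\psi>0$. If $2^{25}B_i\le r^*\le2r$, then $\psi^*$ is $(V_\tau,2^{16}\tau)$-close.

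*Proof.* Let $H$ be the repair, and put $h=\max\{H,\psi^*\}$ on the window. On the spokes of $i$ we have $|\nabla h|\le|\nabla H|$, because both functions equal $1$ at the player's end and $H\le h\le1$ at the hub. Elsewhere, $|\nabla h|\le\max\{|\nabla H|,|\nabla\psi^*|\}$. Hence
$$\mathcal E^\tau(h)\le K/r+1/r^*\le3K/r^*.$$

If $\hat H_j\le2\hat\psi_j$, then either $\hat H_j=0$ or $\hat\psi_j^*=1$. In both cases $\hat h_j=\hat\psi_j^*$. It follows that $\|\hat h-\hat\psi^*\|^2\le2K\tau/r^*$.

Write $\hat h=v+z$, with $v\in V_\tau$ and $z\perp V_\tau$. Then
$$\|z\|^2/\tau\le z^\top\Lambda_\tau z\le\hat h^\top\Lambda_\tau\hat h\le3K/r^*.$$
This gives $\|\hat\psi^*-v\|^2\le10K\tau/r^*\le2^{16}\tau/r^*$. Finally,
$$(1-v_i)^2=z_i^2\le B_i\,z^\top\Sigma^{-1}z\le24KB_i/r^*\le2^{-8}.\qquad∎$$

### 5.3 Total error

**Theorem 5.4.** There is an absolute constant $C$ such that, for every schedule on $N\ge2$ players, with margins observed,
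$$\sum_iA_i\le C\log N\,\sum_iB_i .$$

*Proof.* Let $L=\lceil(\log_2N)/16\rceil$ and $\tau_s=2^{16(s-L)}$ for $0\le s\le L$. Thus $\tau_0\le1/N$ and $\tau_L=1$. Below, powers of two may have negative exponents.

*Counting failures.* For $s\ge1$, let $X_{i,s}$ be the largest power of two $r\ge1/N$ for which some $(i,r)$-band is $(V_{\tau_{s-1}},\tau_s)$-close and has no $\tau_s$-repair. Put $X_{i,s}=0$ if there is none, and $X_{i,0}=0$.

Only values $r<4$ can occur, so there are $O(\log N)$ candidates. By Lemma 5.2, each candidate contributes at most $2^{22}\tau_s\dim V_{\tau_{s-1}}$ to $\sum_iX_{i,s}$. By (8), summing over the eigenvalues $\lambda$ of $\Sigma$,
$$\sum_{s=1}^L\tau_s\dim V_{\tau_{s-1}}\le2^{16}\sum_\lambda\ \sum_{s:\,\tau_{s-1}\le8\lambda}\tau_{s-1}\le2^{20}\operatorname{tr}\Sigma.$$
Therefore
$$\sum_{i,s}X_{i,s}=O(\log N)\operatorname{tr}\Sigma. \tag{9}$$

*Choosing widths.* Fix $i$, and let $b$ be the least power of two with $b\ge2^{25}B_i$. Starting from $r_{L+1}=0$, define
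$$r_s=\max\{b,\ 2X_{i,s},\ r_{s+1}/2\},\qquad s=L,\dots,0.$$
Each of these is a power of two, and is at least $1/N$ by (2). Bounding the maximum by a sum and rearranging,
$$\sum_{s=0}^Lr_s\le2(L+1)b+4\sum_sX_{i,s}. \tag{10}$$
In view of (9) and (10), it suffices to prove that $A_i<\sum_sr_s$.

*Cutting into bands.* Suppose instead that $A_i\ge\sum_sr_s$. Let $\phi$ be the maximizer in Theorem 3.2 for $c=e_i$, so that $\hat\phi_i=A_i$. Define
$$\psi^s=\operatorname{clip}\left(\frac{\phi-A_i+r_0+\dots+r_s}{r_s}\right).$$
Then $\psi^s$ is grounded and $\hat\psi^s_i=1$. Each component of $\nabla\psi^s$ is the corresponding component of $\nabla\phi$ times a factor in $[0,1/r_s]$. By (4),
$$\mathcal E_i(\psi^s)\le\frac1{r_s}\langle\nabla_i\phi,\nabla\psi^s\rangle=\frac1{r_s}.$$
So $\psi^s$ is an $(i,r_s)$-band. For $s\ge1$, it equals $1$ wherever $\psi^{s-1}>0$.

*Repairing the bands.* Since $\tau_0\le r_0/4$, the band $\psi^0$ has a $\tau_0$-repair. If $\psi^{s-1}$ has a $\tau_{s-1}$-repair, then $\psi^s$ is $(V_{\tau_{s-1}},\tau_s)$-close by Lemma 5.3. As $r_s>X_{i,s}$, it has a $\tau_s$-repair.

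By induction, $\psi^L$ has a $1$-repair $H$. By (6), $\|\hat H\|^2\le(4+K)/r_L$. Lemma 3.3 now gives $1/B_i\le4(2K+4)/r_L$, which contradicts $r_L\ge2^{25}B_i$. ∎

## 6 Conclusions

The aligned incentives theorem for Elo-MMR holds the opponents' ratings fixed. In the Gaussian model, no rating system can remove that condition and stay within a constant factor of the Bayes error on all schedules. With a common drift rate and observed margins, the worst-case factor is of order $N$ for a given pair, $\sqrt N$ for a player, and $\log N$ for the population. Thus alignment can be expensive for individuals, while its cost in total error grows slowly. We have not tried to optimize the large constant in Theorem 5.4.

Two questions remain open. First, our upper bounds use margins, and the cost could be greater when both systems see only rankings. Second, our schedules are built around players who are the sole link between communities. It would be useful to know which connectivity conditions on a schedule make the cost bounded.

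## Appendix

**Theorem 3.2 (restated).** The least error among estimators of $c\cdot S$ that are nondecreasing in player $i$'s performances is the maximum of $2c\cdot\hat\phi-\mathcal E_i(\phi)$ over grounded $\phi$. A linear estimator attains it, and a maximizer satisfies (4) and $c\cdot\hat\phi=\mathcal E_i(\phi)>0$. The unconstrained analogue holds with $\nabla$ and $\mathcal E$.

*Proof.* Interpolating linearly between the times $0$, $t_a$ and $1$ does not increase energy, so the maximization is finite-dimensional. The energy $\mathcal E_i$ is coercive, since every worldline is grounded and every hub has a spoke not belonging to $i$. Hence a maximizer $\phi$ exists. The maximum is positive, as one sees from a small multiple of any function with $c\cdot\hat\phi>0$.

The function $x\mapsto\min\{x,0\}^2$ is continuously differentiable, and the first-order condition is (4). Taking $\psi=\phi$ shows that $\mathcal E_i(\phi)=c\cdot\hat\phi$, which is therefore the maximum value.

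Put $g=\nabla_i\phi$. Testing (4) on a single hub, and then on a single worldline, gives
$$\sum_jg(j,a)=0,\qquad g_j(t)=c_j+\frac1\beta\sum_{a:\,t_a>t}g(j,a)\quad\text{a.e.}$$
Define
$$f=-\frac1\beta\sum_{j,a}g(j,a)P_{j,a}.$$
By the first identity, $f$ is a function of the margins. By the second, $c\cdot S-f=I(g)$, so $f$ has error $\mathcal E_i(\phi)$. Since $g(i,a)\le0$, it is nondecreasing in player $i$'s performances. Lemma 3.1, applied to $\phi/(c\cdot\hat\phi)$, shows that no such estimator does better.

The unconstrained case is identical, with $\nabla$ in place of $\nabla_i$. The sum in (3) is then absent. ∎

**Lemma 5.2 (restated).** Fix $V$, $\tau$ and $r$. At most $2^{22}(\dim V)\,\tau/r$ players $i$ have an $(i,r)$-band that is $(V,\tau)$-close and has no $\tau$-repair.

*Proof.* Put $k=\tau/r$ and $\eta=1/16$. We may assume $k>1/4$, since otherwise every band has a repair. Let $G$ be the set of players in question, and suppose that $M=|G|>2^{22}k\dim V$. For each $i\in G$, choose a band $\psi^i$ with no repair, and a vector $v^i\in V$ witnessing its closeness. We will repair one of these bands using a linear combination of them all. Everything takes place in the window, where $W_j$ denotes the worldline of $j$.

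*A low-rank projection.* For each point $x$ and each player $j$, define vectors in $\mathbb R^G$ by
$$\Psi(x)=(\psi^i(x))_{i\in G},\qquad y_j=(v^i_j)_{i\in G}.$$
Let $\Pi$ be the orthogonal projection onto the span of the $y_j$. Row rank equals column rank, so $\operatorname{tr}\Pi\le\dim V$. Set
$$\delta_j=\|\Psi(j,1)-y_j\|^2+\tau\int_{W_j}\|\Psi'\|^2 .$$
Closeness and the energy bound give $\sum_j\delta_j\le2Mk$. For any orthogonal projection $T$ of $\mathbb R^G$, Cauchy–Schwarz along $W_j$ in each coordinate gives
$$\sum_{i\in G}\max_{x\in W_j}\big(T(\Psi(x)-y_j)\big)_i^2\le2\delta_j. \tag{11}$$

Define
$$w^i=\sum_{l\in G}\Pi_{il}\psi^l,\qquad \omega^i=\sum_{l\in G}\Pi_{il}\nabla_l\psi^l,\qquad J_i=\Big\{j:\max_{W_j}|\psi^i-w^i|>\eta\Big\}.$$
Because $\Pi$ is a contraction, $\sum_i\|\omega^i\|^2\le M/r$. Because $\Pi y_j=y_j$, applying (11) with $T=\mathrm{Id}-\Pi$ and summing over $j$ gives $\sum_i|J_i|\le4Mk/\eta^2=2^{10}Mk$.

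*A typical player.* The averages over $i\in G$ of $\Pi_{ii}$, $\delta_i$, $|J_i|$ and $\|\omega^i\|^2$ are at most $2^{-22}/k$, $2k$, $2^{10}k$ and $1/r$, respectively. Divide each quantity by its bound and add. For some $i$ the sum is at most four, and so
$$\Pi_{ii}\le2^{-20}/k,\qquad\delta_i\le8k,\qquad|J_i|\le2^{12}k,\qquad\|\omega^i\|^2\le4/r.$$
Fix this $i$. Row $i$ of $\Pi$ has norm $\sqrt{\Pi_{ii}}\le2^{-10}/\sqrt k$. Using $k>1/4$, Cauchy–Schwarz, and (11) with $T=\mathrm{Id}$, we obtain
$$|\Pi_{il}|\le\eta\ \text{ for all }l,\qquad\sum_{l\in G\cap J_i}|\Pi_{il}|\le\eta,\qquad|w^i-v^i_i|\le\eta\ \text{ on }W_i .$$

Let $w$ and $\omega$ be the sums defining $w^i$ and $\omega^i$, with the terms $l\in J_i$ omitted. Then $|w-w^i|\le\eta$ and $\|\omega\|\le(2+\eta)/\sqrt r$. Three facts follow.

- (a) On $W_i$, we have $w\ge1-3\eta$.
- (b) On $W_j$ with $j\notin J_i$, we have $w\le\psi^i+2\eta$.
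- (c) We have $\nabla w=\omega$, except on the spokes of players $j\notin J_i$, where $|\nabla w-\omega|\le\eta/\beta$.

For (c), note that $\nabla\psi^l$ and $\nabla_l\psi^l$ differ only on the spokes of $l$, and there by at most $1/\beta$.

*The repair.* Define
$$F(y,z)=\min\{1,\ 2\max\{y,\ z-3\eta\}\},\qquad H=F(\psi^i,w).$$
The function $H$ takes values in $[0,1]$. By (a), $H=1$ on $W_i$. By (b), $H=\min\{1,2\psi^i\}$ on $W_j$ for every $j\notin J_i$. Both conclusions remain true if $w$ is perturbed by up to $\eta$; for the first, this is because $1-7\eta>1/2$. Since $|J_i|\le Kk$, it only remains to bound the energy.

We claim that, componentwise,
$$|\nabla H|\le2\max\{|\nabla_i\psi^i|,\ |\omega|\}. \tag{12}$$
On worldlines this follows from (c), because $F$ is 2-Lipschitz in the maximum norm.

On a spoke $(j,a)$, put $z=w(a)-\beta\omega(j,a)$. By (c), $z$ equals $w_j(t_a)$ if $j\in J_i$, and is within $\eta$ of it otherwise. If $j\ne i$, then in either case $H_j(t_a)=F(\psi^i_j(t_a),z)$. If $j=i$, then $H_i(t_a)=1=F(\psi^i(a),z)$. Comparing with $H(a)=F(\psi^i(a),w(a))$ proves (12).

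Consequently $\mathcal E^\tau(H)\le4(1+9)/r\le K/r$. So $H$ is a $\tau$-repair of $\psi^i$, a contradiction. ∎
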